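# How many atoms can multimodal dictionary learning use?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online multimodal dictionary learning fits a Tucker model with an $\ell_1$ penalty on the cores and a squared Frobenius penalty on the dictionaries, and it allows any number of atoms. We determine the order of the largest number of atoms this objective can use. In a mode of dimension $d$, every global minimizer has at most $d^2\log(66d)$ nonzero atoms. This holds for all data with a finite second moment, all positive penalty weights and all tensor orders. When enough atoms are available, suitable data attain the bound up to an absolute constant, in all modes at once. When dictionaries and cores must be nonnegative, the worst-case number becomes $2^{d+O(\log d)}$. Local minimizers obey no bound in terms of the dimension.

*Keywords:* tensor, Tucker decomposition, overcomplete dictionary, weight decay, representer theorem

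## 1. Introduction

A multimodal dictionary represents a tensor by a sparse core and one matrix of atoms per mode. Traoré, Berar and Rakotomamonjy [1] learn such dictionaries with an online method called *OTL*. One advantage they claim is that the factor sizes are unrestricted, so that the dictionaries may be overcomplete. In their analysis and experiments, the atoms are kept bounded by a squared Frobenius penalty instead of the usual constraint on each column.

These two choices interact. Under the penalty, each atom has a price, and the optimizer may leave it at zero. We therefore ask how overcomplete an optimal dictionary can be when the data are arbitrarily rich and the penalties arbitrarily weak.

Earlier work on the size of optimal factorizations falls into two groups. The first uses norm constraints or equivalent homogeneous penalties. There, one atom per sample is optimal [2], a fact recently used to explain endless feature splitting in sparse autoencoders [3]. For $T$ samples of size $I_1\times I_2$, Schwab et al. [4] show that $I_1I_2T$ atoms per mode suffice.

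The second group studies formulations that remove components. Kreutz-Delgado et al. [5] observed that columns shrink to zero under a Frobenius normalization. The closest work is that of Cohen and Leplat [6]. They show that scale invariance balances the factors and induces a group penalty, but they do not bound the number of surviving atoms. For a related nonconvex penalty on neural networks, the number of units is bounded by the number of samples [7]. We know of no earlier bound for the objective of [1] that depends on the dimension alone, even for vector data.

This paper makes three contributions.

1. Every global minimizer has at most $d^2\log(66d)$ nonzero atoms in a mode of dimension $d$. A local minimizer with more atoms is strictly improved by an exchange that reads only the dictionary.
2. The order $d^2\log d$ is optimal in the worst case over the data, including the logarithm.
3. For global minimizers of the nonnegative variant of [1], the worst-case number lies between $2^d-1$ and $2^{d+1}d^3\log_2(2d)$.

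Our problem resembles the vertex index of a convex body [8], where John decompositions also play a role [9]. Our potential function has the form used in constrained M-estimation of scatter [10]. The lower bound builds on Gluskin's combination of random polytopes and nets [11] and on Maurey's sampling argument [12].

## 2. Notations

Tensors are written $\mathcal X,\mathcal G$. The mode-$n$ product is $\times_n$, the mode-$n$ matricization of $\mathcal G$ is $G^{(n)}$, and $\circ$ is the outer product.

- The Euclidean norm of a vector and the cardinality of a set are both written $|\cdot|$. The standard basis vectors are $e_l$, and $\log$ is the natural logarithm.
- The number of nonzero columns of a matrix $B$ is $\#B$.
- The coding cost of $x$ in $B$ is $\|x\|_B=\min\{\|c\|_1: Bc=x\}$, with $\min\emptyset=+\infty$.
- We set $M(d)=d^2\log(66d)$.
- The letter $C$ denotes absolute constants, which may change from line to line.

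## 3. Size of a multimodal dictionary

### 3.1. Brief overview of the OTL objective

Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ have law $\mathbb P$, with $\mathbb E\|\mathcal X\|_F^2<\infty$. For $\mathbf A=(A^{(1)},\dots,A^{(N)})$ with $A^{(n)}\in\mathbb R^{I_n\times J_n}$, the objective is

$$
f(\mathbf A)=\mathbb E\min_{\mathcal G}\Big[\tfrac12\|\mathcal X-\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}\|_F^2+\lambda\|\mathcal G\|_1\Big]+\frac\mu2\sum_{n=1}^N\|A^{(n)}\|_F^2. \tag{1}
$$

In the notation of [1], $\lambda=\alpha\theta>0$ and $\mu=\alpha(1-\theta)>0$. The function $f$ is continuous and coercive, so it has global minimizers. We write $\mathcal G(\mathcal X)$ for the optimal core of least Frobenius norm. It is measurable and satisfies $\lambda\|\mathcal G(\mathcal X)\|_1\le\frac12\|\mathcal X\|_F^2$.

### 3.2. Exchange of atoms

Fix a mode $n$. The *usage* of its $j$-th atom $a_j$ is $\nu_j=\mathbb E\|G^{(n)}_{j,:}(\mathcal X)\|_1$. Following [6], call the mode *balanced* if $\lambda\nu_j=\mu|a_j|^2$ for every $j$. Every local minimizer is balanced in every mode (Property 1).

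In a balanced mode, the length of an atom records its usage. We can therefore bound the effect of a change of dictionary without the data. Let $A=(a_1,\dots,a_m)$ collect the nonzero atoms. Form $B$ by deleting the atoms indexed by a set $R$ and appending a matrix $E$ with at most $|R|$ columns. Property 1 gives

$$
\frac{f(\text{new})-f(\text{old})}{\mu}\le\frac12\|E\|_F^2-\sum_{j\in R}|a_j|^2\Big(\frac32-\|a_j\|_B\Big). \tag{2}
$$

### 3.3. Algorithm

Algorithm 1 chooses $R$ and $E$. It uses the functions

$$
\psi(s)=\big(\tfrac32-\sqrt{2s}\big)_+,\qquad \Psi(s)=\int_0^s\psi .
$$

**Algorithm 1: Exchange**

*Input:* the nonzero atoms $a_1,\dots,a_m$ of one mode, written in an orthonormal basis of their span $\mathbb R^d$.

1. Compute the index set $Z$ and the matrix $\Sigma_0$ of Theorem I, stated at the end of the paper. Let $U$ be the complement of $Z$.
2. If $a_j^T\Sigma_0^{-1}a_j<9/8$ for some $j\in U$, delete this atom and stop.
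3. Choose a minimizer $\Sigma$, over $\Sigma\succeq\Sigma_0$, of
$$F(\Sigma)=\sum_{j\in U}\Psi(a_j^T\Sigma^{-1}a_j)+\frac d2\log\frac{\det\Sigma}{\det\Sigma_0}.$$
4. Set $D=\Sigma-\Sigma_0$ and $R=\{j\in U:a_j^T\Sigma^{-1}a_j<9/8\}$.
5. Let the columns of $O$ be an orthonormal basis of $\operatorname{span}\{D^{1/2}\Sigma^{-1}a_j:j\in R\}$.
6. Delete the atoms indexed by $R$ and append $E=\sqrt d\,D^{1/2}O$.

The algorithm needs neither past samples nor the other modes. Step 3 is nonconvex, and we make no claim about its running time.

## 4. Theoretical results

We assume throughout that:

- the order $N\ge1$ and the weights $\lambda,\mu>0$ are arbitrary;
- the law $\mathbb P$ has a finite second moment, which includes every empirical distribution;
- dictionaries and cores are unconstrained, unless stated otherwise.

**Theorem 1.** *Suppose that mode $n$ is balanced, that $A^{(n)}$ has rank $d\ge1$, and that $\#A^{(n)}>M(d)$. Then Algorithm 1 strictly decreases $f$. Consequently, for all sizes $J_1,\dots,J_N$, every global minimizer of (1) satisfies*

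$$\#A^{(n)}\le I_n^2\log(66I_n)\qquad(1\le n\le N).$$

In particular, raising $J_n$ beyond $M(I_n)$ never lowers the optimal value. A generating dictionary with more than $M(I_n)$ pairwise non-parallel atoms cannot be recovered by a global minimizer, whatever the sparsity or the sample size.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $N,\lambda,\mu$, all dimensions $I_n$ and all sizes $J_n\ge M(I_n)$, there is a finitely supported law on rank-one tensors for which every global minimizer of (1) satisfies*

$$\#A^{(n)}\ge c\,I_n^2\log I_n\qquad(1\le n\le N).$$

Our constant $c$ is very small. Theorem 2 settles the order of growth and is not a numerical estimate for practical dimensions.

**Sketch of the proof**

*First step: upper bound.* An orthogonal basis with atoms of length $r\sqrt d$ codes every vector of length $r$ at cost at most one. Its price in (2) is $d^2r^2/2$, so only $O(d^2)$ atoms of length about $r$ can survive. In the metric $\Sigma_0^{-1}$, the surviving atoms outside $Z$ have lengths between $1$ and $\sqrt d$, which leaves $O(\log d)$ scales. These two observations use different metrics, and the potential $F$ reconciles them.

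*Second step: lower bound.* We take $\varepsilon d^2$ Gaussian vectors at each of $\Theta(\log d)$ scales. A competing dictionary has too many parameters for a direct union bound. We discretize only its long atoms and its coefficients on the short atoms, and we eliminate the short atoms themselves by duality. The resulting inequality has the exact leading constant, which lets it detect the small scales. It forces many of the vectors to have an atom of their own.

Complete proofs are in Appendices A–C.

## 5. Extensions

### 5.1. Missing entries

The exchange preserves every reconstruction. Theorem 1 therefore holds, with the same proof, when the squared loss is restricted to a random mask of observed entries, as in inpainting.

### 5.2. Positivity constraints

The orthogonal variant of [1] trivially has at most $I_n$ atoms in mode $n$. Positivity has the opposite effect and makes the worst case exponential.

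**Theorem 3.** *Restrict the dictionaries and cores in (1) to be entrywise nonnegative. Fix a mode $n$ and let $d=I_n$.*

1. *Every global minimizer satisfies $\#A^{(n)}\le 2^{d+1}d^3\log_2(2d)$.*
2. *If $J_n\ge2^d-1$, there is a finitely supported law on nonnegative rank-one tensors for which every global minimizer satisfies $\#A^{(n)}\ge2^d-1$.*

Without cancellation, a long atom cannot help to code a vector of smaller support, so each support can keep its own atom. The proof is in Appendix D.

## 6. An example

The convergence analysis of [1] concerns stationary points. The following example shows that these can be arbitrarily larger than global minimizers.

Take $N=1$, $I_1=2$ and $J_1=m>\lambda^2/(3\mu)$. Let $u_1,\dots,u_m$ be pairwise non-parallel unit vectors. Put $s=\mu m/\lambda$, and let $\mathbb P$ be uniform on the points $x_j=(s+\lambda)u_j$.

At $A=(u_1,\dots,u_m)$, the code $se_j$ leaves the residual $\lambda u_j$. Its correlation with every other atom is strictly less than $\lambda$ in absolute value. By the lasso optimality conditions, $x_j$ still uses only atom $j$ for all nearby dictionaries. Writing $\omega_j$ for the angle between $a_j$ and $u_j$, we have locally

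$$
f=\text{const}+\sum_j\Big[\frac\mu2|a_j|^2-\frac1{2m}\Big((s+\lambda)\cos\omega_j-\frac{\lambda}{|a_j|}\Big)^2\Big].
$$

For fixed lengths near one, $\omega_j=0$ is strictly optimal. At $\omega_j=0$ and $|a_j|=1$, the radial derivative vanishes and the second radial derivative is $3\mu-\lambda^2/m>0$. So $A$ is a strict local minimizer with $m$ atoms in the plane. Since $M(2)<20$, Algorithm 1 improves it whenever $m\ge20$.

Now replace the Frobenius penalty by the constraints $|a_j|\le1$. Then $\|g\|_1\ge|Ag|$, so the loss of $x_j$ is at least $\min_z(\frac12|x_j-z|^2+\lambda|z|)$. Equality holds exactly when $u_j$ or $-u_j$ is an atom. On the same data, every constrained optimum thus has $m$ atoms, while every penalized optimum has at most 19.

## 7. Conclusion

In the worst case over the data, a globally optimal OTL dictionary has $\Theta(d^2\log d)$ atoms in a mode of dimension $d$. Under positivity constraints, it has $2^{d+O(\log d)}$. Weakening the Frobenius penalty does not remove these limits. We leave open the leading constant in the first result and the polynomial factor in the second.

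## Appendix A. Useful properties

**Property 1.** *Every local minimizer of $f$ is balanced in every mode. In a balanced mode, (2) holds, where $B$ is padded with zero columns.*

*Proof.* Multiply $a_j$ by $t>0$ and divide row $j$ of every $G^{(n)}(\mathcal X)$ by $t$. The reconstructions are unchanged, so $f$ increases by at most

$$\lambda\nu_j(t^{-1}-1)+\tfrac\mu2|a_j|^2(t^2-1).$$

At a local minimizer, the derivative of this expression at $t=1$ must vanish. This is the balance equation.

For (2), we may assume that all $\|a_j\|_B$ are finite. Write $A=BQ$, where column $j$ of $Q$ has $\ell_1$ norm $\|a_j\|_B$. Discard the rows of $G^{(n)}$ that belong to zero atoms, and use $QG^{(n)}$ as the new core. The reconstructions are again unchanged. The expected core penalty increases by at most

$$\lambda\sum_j\nu_j(\|a_j\|_B-1)\le\mu\sum_{j\in R}|a_j|^2(\|a_j\|_B-1),$$

because retained atoms have coding cost at most one. The dictionary penalty changes by $\frac\mu2(\|E\|_F^2-\sum_{j\in R}|a_j|^2)$. Adding the two changes gives (2). ∎

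For nonzero vectors $v_1,\dots,v_m\in\mathbb R^d$, define the exact-fit objective

$$
\Phi(B)=\tfrac12\|B\|_F^2+\sum_j\|v_j\|_B. \tag{3}
$$

**Property 2.** *For each mode $n$, take nonzero vectors $v^{(n)}_1,\dots,v^{(n)}_{m_n}$ with $m_n\le J_n$. Suppose that every minimizer of their objective $\Phi_n$ over $\mathbb R^{I_n\times J_n}$ has at least $k_n$ nonzero columns. Let*

$$\mathcal X=t^{N+2}\mathcal V,\qquad \mathcal V=v^{(1)}_{j_1}\circ\cdots\circ v^{(N)}_{j_N},$$

*with independent uniform indices. For all large $t$, every global minimizer of (1) has $\#A^{(n)}\ge k_n$ for all $n$.*

*Proof.* Substitute $A^{(n)}=tB^{(n)}$ and $\mathcal G=t^2\mathcal H$, and divide (1) by $t^2$. The result $f_t(\mathbf B)$ is the objective (1) for the data $\mathcal V$, with the squared error multiplied by $t^{2N+2}$. Let $f_\infty\ge f_t$ be the objective in which exact reconstruction is required.

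We claim that

$$
\min\{\|\mathcal H\|_1:\mathcal H\times_1B^{(1)}\cdots\times_NB^{(N)}=v^{(1)}\circ\cdots\circ v^{(N)}\}=\prod_n\|v^{(n)}\|_{B^{(n)}}. \tag{4}
$$

Both sides are infinite unless each $v^{(n)}$ lies in the range of $B^{(n)}$. When each does, the outer product of optimal codes gives "$\le$". Linear programming duality provides $y_n$ with $\|B^{(n)T}y_n\|_\infty\le1$ and $\langle y_n,v^{(n)}\rangle=\|v^{(n)}\|_{B^{(n)}}$. Pairing with $y_1\circ\cdots\circ y_N$ gives "$\ge$". Hence

$$
f_\infty(\mathbf B)=\lambda\prod_n\Big(\frac1{m_n}\sum_j\|v_j^{(n)}\|_{B^{(n)}}\Big)+\frac\mu2\sum_n\|B^{(n)}\|_F^2 .
$$

Its infimum is finite because $J_n\ge m_n$.

Consider any sequence of minimizers $\mathbf B_t$ of $f_t$ with $t\to\infty$. Since $f_t(\mathbf B_t)\le\inf f_\infty$, the dictionaries and their finitely many optimal cores are bounded, and the residuals tend to zero. Every subsequential limit $\mathbf B$ therefore minimizes $f_\infty$.

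With the other modes fixed, $B^{(n)}$ minimizes

$$\tfrac12\|B\|_F^2+\kappa^3\sum_j\|v_j^{(n)}\|_B=\kappa^2\Phi_n(B/\kappa)$$

for some $\kappa\in(0,\infty)$. Thus $\#B^{(n)}\ge k_n$. Nonzero columns stay nonzero in a neighbourhood of $\mathbf B$, so no sequence of minimizers with $t\to\infty$ can violate the conclusion. ∎

**Property 3.** *Let $\sigma(h)=\max(|h|,\frac12)$. If $\|h\|_1\le2$, then*

$$\|h\|_1+\frac1{2\sigma(h)^2}\ge\frac32+\frac12\min_{l,\ \tau=\pm1}|h-\tau e_l|^2 .$$

*Proof.* Put $s=|h|$ and $t=\|h\|_1$. We have $\|h\|_\infty\ge2s-t$, since $\|h\|_\infty\ge s^2/t$ when $h\ne0$. The minimum therefore equals

$$s^2+1-2\|h\|_\infty\le(s-1)^2+2(t-s).$$

It remains to check that $s+\frac1{2\sigma(h)^2}-\frac32\ge\frac12(s-1)^2$. For $s\le\frac12$, the left side is $s+\frac12\ge\frac12$. For $\frac12\le s\le2$, it is $(s-1)^2(2s+1)/(2s^2)$, and $2s+1\ge s^2$. ∎

## Appendix B. Upper bound: proof of Theorem 1

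Use the notation of Algorithm 1, with $m>M(d)$. The atoms indexed by $Z$ are always retained. For any $y$, we have $\Sigma_0y=\sum_{j\in Z}\pi_j\langle a_j,y\rangle a_j$. By Cauchy–Schwarz, the output $B$ satisfies

$$
\|\Sigma_0y\|_B\le(y^T\Sigma_0y)^{1/2}. \tag{5}
$$

If the algorithm stops at Step 2, then (5) gives $\|a_j\|_B<\frac32$ for the deleted atom, and (2) shows that $f$ decreases. Assume from now on that it continues.

**First step: $D\ne0$.** The function $F$ is continuously differentiable and coercive on $\{\Sigma\succeq\Sigma_0\}$, so it has a minimizer. Since $|Z|\le d^2$ and $66>24e$, we have $|U|>d^2\log(24d)$.

The function $\Psi$ satisfies $\Psi(s)\le\frac32s$, and $\Psi(s)=\frac9{16}$ for $s\ge\frac98$. Every $j\in U$ has $\frac98\le a_j^T\Sigma_0^{-1}a_j\le d$. Therefore

$$
F(24d\,\Sigma_0)\le\frac{|U|}{16}+\frac{d^2}2\log(24d)<\frac{9|U|}{16}=F(\Sigma_0).
$$

So the minimizer is not $\Sigma_0$.

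**Second step: a trace inequality.** Put $s_j=a_j^T\Sigma^{-1}a_j$ and $W=\sum_{j\in R}\psi(s_j)a_ja_j^T$. The gradient of $F$ at $\Sigma$ is

$$\Lambda=\tfrac d2\Sigma^{-1}-\Sigma^{-1}W\Sigma^{-1}\preceq\tfrac d2\Sigma^{-1}.$$

Optimality over the cone $D\succeq0$ gives $\Lambda\succeq0$ and $\operatorname{tr}(\Lambda D)=0$. Hence $\Lambda D=0$, and so $\Sigma\Lambda\Sigma=\Sigma_0\Lambda\Sigma_0$. It follows that

$$
W=\tfrac d2\Sigma-\Sigma_0\Lambda\Sigma_0\succeq\tfrac d2D+\tfrac d2\,\Sigma_0(\Sigma_0^{-1}-\Sigma^{-1})\Sigma_0 .
$$

The last matrix is positive semidefinite, and it is nonzero because $D\ne0$. Thus

$$
\operatorname{tr}W>\tfrac d2\operatorname{tr}D. \tag{6}
$$

**Third step: the exchange.** The matrix $E$ has at most $\min(d,|R|)$ columns, and $\|E\|_F^2\le d\operatorname{tr}D$. For $j\in R$, let $y_j=\Sigma^{-1}a_j$, so that $a_j=Dy_j+\Sigma_0y_j$. We have

$$Dy_j=E\big(O^TD^{1/2}y_j/\sqrt d\big),$$

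and this code has $\ell_1$ norm at most $|D^{1/2}y_j|$. Together with (5), this gives

$$\|a_j\|_B\le(y_j^TDy_j)^{1/2}+(y_j^T\Sigma_0y_j)^{1/2}\le\sqrt{2s_j}.$$

The right side of (2) is therefore at most $\frac d2\operatorname{tr}D-\operatorname{tr}W$, which is negative by (6).

Global minimizers are balanced and $M$ is increasing, so the second assertion of the theorem follows. ∎

## Appendix C. Lower bound: proof of Theorem 2

### C.1. A uniform inequality for Gaussian families

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and put

$$
\varphi(s)=-\log\gamma_1([-s,s]),\qquad C_0=\sum_{i\in\mathbb Z}4^{i+1}\varphi(2^i),\qquad\varepsilon=\frac1{1024\,C_0}.
$$

The function $\varphi$ is decreasing, grows logarithmically at zero, and has Gaussian decay at infinity. Hence $C_0<\infty$. Also $C_0\ge4\varphi(1)>1$.

Call a family $x_j=r_j\xi_j/\sqrt d$ *admissible* if:

- the $\xi_j$ are independent with law $\gamma_d$, and there are at most $d^2\log d$ of them;
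- the scales $r_j\in(0,2)$ are deterministic;
- each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains $r_j$ for at most $\varepsilon d^2$ indices $j$.

For such a family, $\sum_jr_j$, $\sum_jr_j^2$ and $\sum_jr_j^4$ are all at most $Cd^2$.

Call a column of a matrix $B$ *long* if its norm exceeds $d^{1/6}$, and *short* otherwise. We split each code as $c=h+g$, where $h$ is supported on the short columns and $g$ on the long ones.

**Property 4.** *Let $d$ be large and $1\le p\le d^3$. With probability at least $1-\exp(-d^{8/3})$, an admissible family has the following property. For all $B\in\mathbb R^{d\times p}$ with $\|B\|_F\le d$, and all codes with $Bc_j=x_j$ and $\|c_j\|_1\le4$,*

$$
\frac12\|B\|_F^2\ge\sum_j\frac{r_j^2}2\Big(\frac1{\sigma(h_j)^2}-\|g_j\|_1\Big)-Cd^{11/6}\log d. \tag{7}
$$

*Proof.* **First step: discretization.** Write $B=S+L$, where $S$ keeps the short columns and $L$ keeps the long ones. There are at most $d^{5/3}$ long columns.

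Round the entries of $L$ toward zero to multiples of $1/d$, and call the result $L'$. Each column moves by at most $d^{-1/2}$, and $\|L'\|_F\le\|L\|_F$. The number of possible matrices $L'$ is at most $[(p+1)(2d^2+1)^d]^{d^{5/3}}$.

Each $h_j$ is the mean of a random vector with values in $\{0,\pm4e_1,\dots,\pm4e_p\}$. The average $h_j'$ of $q=\lceil d^{2/3}\rceil$ independent copies satisfies

$$\mathbb E\big(|h_j-h_j'|^2+|S(h_j-h_j')|^2\big)\le\frac{16(1+d^{1/3})}q\le32d^{-1/3}.$$

Fix an outcome that meets this bound. Then

$$
|h_j-h_j'|\le6d^{-1/6},\qquad x_j=Sh_j'+L'g_j+w_j,\qquad|w_j|\le10d^{-1/6}. \tag{8}
$$

Each $h_j'$ has at most $(2p+1)^q$ possible values. So $(L',(h_j')_j)$ belongs to a deterministic set $\mathcal N$ with $\log|\mathcal N|\le Cd^{8/3}\log^2d$. The matrix $S$ is not discretized.

**Second step: a dual functional.** Fix an element of $\mathcal N$, and define

$$K_j=\{y:\ |y|\le8r_j,\ \ \|L'^Ty\|_\infty\le r_j^2/2\},$$

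$$V=\max_{y_j\in K_j}\Big[\sum_j\langle y_j,x_j\rangle-\frac12\Big\|\sum_jy_jh_j'^T\Big\|_F^2\Big].$$

This random variable depends only on the fixed element and on the Gaussian vectors.

For $Y=\sum_jy_jh_j'^T$, we have $\sum_j\langle y_j,Sh_j'\rangle=\langle S,Y\rangle\le\frac12\|S\|_F^2+\frac12\|Y\|_F^2$. Therefore, whenever (8) holds,

$$
V\le\frac12\|S\|_F^2+\sum_j\frac{r_j^2}2\|g_j\|_1+Cd^{11/6}. \tag{9}
$$

**Third step: the mean of $V$.** Put $\sigma_j=\sigma(h_j')$, and choose $y_j$ to be the Euclidean projection of $x_j/\sigma_j^2$ onto $K_j$. These vectors are independent. They are centered because $K_j$ is symmetric. Hence

$$\mathbb E\|Y\|_F^2=\sum_j|h_j'|^2\,\mathbb E|y_j|^2\le\sum_j\sigma_j^2\,\mathbb E|y_j|^2.$$

Completing the square and using $\sigma_j^2\ge\frac14$, we get

$$
\mathbb EV\ge\sum_j\frac{r_j^2-\mathbb E\operatorname{dist}(x_j,\sigma_j^2K_j)^2}{2\sigma_j^2}\ge\sum_j\frac{r_j^2}{2\sigma_j^2}-2\sum_j\mathbb E\operatorname{dist}(x_j,K_j/4)^2 . \tag{10}
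$$

For each nonzero column $b$ of $L'$, set $s_{jb}=r_j\sqrt d/(8|b|)$. The event $x_j\in K_j/4$ says that $|\xi_j|\le2\sqrt d$ and that $|\langle\xi_j,b/|b|\rangle|\le s_{jb}$ for every such $b$. By Markov's inequality and Theorem II, its probability is at least $\frac34\exp(-\sum_b\varphi(s_{jb}))$. Theorem III then gives

$$\mathbb E\operatorname{dist}(x_j,K_j/4)^2\le\frac{2r_j^2}d\Big(1+\sum_b\varphi(s_{jb})\Big).$$

For fixed $b$, each dyadic interval contains $s_{jb}$ for at most $2\varepsilon d^2$ indices $j$. So $\sum_js_{jb}^2\varphi(s_{jb})\le2\varepsilon C_0d^2$. Since $r_j^2=64|b|^2s_{jb}^2/d$, the term subtracted in (10) is at most

$$Cd+\frac{256}{d^2}\sum_b|b|^2\sum_js_{jb}^2\varphi(s_{jb})\le Cd+512\,\varepsilon C_0\|L'\|_F^2 .$$

By the choice of $\varepsilon$,

$$
\mathbb EV\ge\sum_j\frac{r_j^2}{2\sigma_j^2}-\frac12\|L'\|_F^2-Cd. \tag{11}
$$

**Fourth step: concentration.** As a function of $(\xi_j)_j$, the variable $V$ is a maximum of affine functions. Its squared Lipschitz constant is at most $64\sum_jr_j^4/d\le Cd$. By Theorem IV and a union bound, with probability at least $1-\exp(-d^{8/3})$, every element of $\mathcal N$ satisfies

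$$V\ge\mathbb EV-Cd^{11/6}\log d .$$

On this event, combine (9) and (11) with $\|S\|_F^2+\|L'\|_F^2\le\|B\|_F^2$. This gives (7) with $\sigma(h_j')$ in place of $\sigma(h_j)$. The map $h\mapsto\sigma(h)^{-2}$ is 16-Lipschitz, so by (8) the replacement costs at most $Cd^{11/6}$. ∎

### C.2. Every minimizer has many atoms

**Property 5.** *There is an absolute constant $c_1>0$ such that the following holds for all large $d$. There are nonzero vectors $v_1,\dots,v_m\in\mathbb R^d$, with $c_1d^2\log d\le m\le d^2\log d$, such that for every $J\ge m$, every minimizer of (3) over $\mathbb R^{d\times J}$ has more than $m/2$ nonzero columns.*

*Proof.* **First step: the data.** For each integer $0\le i\le\frac1{16}\log_2d$, take $\lfloor\varepsilon d^2\rfloor$ indices $j$ with $r_j=2^{-i}$. Their total number $m$ has the stated size. Moreover, $r_j^2\ge d^{-1/8}$ and $\sum_jr_j^2\le\frac43\varepsilon d^2$. Let $a_j=r_j\xi_j/\sqrt d$ with independent $\xi_j\sim\gamma_d$, and put $v_j=r_j^2a_j$.

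A *derived family* is specified by disjoint singletons and pairs of indices, together with a sign for each pair. It contains $a_j$ for each singleton and $a_i\pm a_j$ for each pair. A pair has scale $(r_i^2+r_j^2)^{1/2}$, which lies in the same dyadic interval as $\max(r_i,r_j)$. Every derived family is therefore admissible.

There are at most $(2m+2)^m\le\exp(Cd^2\log^2d)$ derived families. So, with probability tending to one, all of them satisfy Property 4 with $p=\lfloor m/2\rfloor$. The variance of $\sum_j|a_j|^2$ is at most $Cd$, so $\sum_j|a_j|^2\le\sum_jr_j^2+d$ also holds with probability tending to one.

Fix an outcome with these properties and with all $a_j\ne0$. The dictionary $A=(a_1,\dots,a_m)$ satisfies

$$
\Phi(A)\le\frac32\sum_jr_j^2+d. \tag{12}
$$

**Second step: classification of the codes.** Suppose that a matrix $B$ with $p$ columns, some possibly zero, has $\Phi(B)\le\Phi(A)$. Then $\|B\|_F^2\le4\varepsilon d^2+2d\le d^2$. Let $c_j=h_j+g_j$ be an optimal code of $a_j$ in $B$. Call the index $j$:

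- *costly* if $\|c_j\|_1>2$;
- *anchored at column $l$* if it is not costly, $\|g_j\|_1\le\frac14$, and $|h_j-\tau_je_l|\le\frac14$ for a sign $\tau_j$;
- *loose* otherwise.

Pair up indices anchored at the same column until at most one per column remains. At most $p$ anchored indices are left unpaired.

Consider the derived family whose singletons are the loose and the unpaired anchored indices, and which contains $a_i-\tau_i\tau_ja_j$ for each pair. The code $c_i-\tau_i\tau_jc_j$ of a pair has $\ell_1$ norm at most 4. Its short part has Euclidean norm at most $\frac12$, and its long part has $\ell_1$ norm at most $\frac12$.

**Third step: the cost.** Insert (7), for this derived family, into

$$\Phi(B)=\frac12\|B\|_F^2+\sum_jr_j^2\|c_j\|_1.$$

Apart from the error term of (7), the contributions are as follows.

- A costly index contributes at least $2r_j^2$.
- A pair contributes at least $\frac12(4-\frac12)(r_i^2+r_j^2)=\frac74(r_i^2+r_j^2)$.
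- A singleton contributes $r_j^2\big[\|h_j\|_1+\frac1{2\sigma(h_j)^2}+\frac12\|g_j\|_1\big]$. By Property 3, this is at least $\frac32r_j^2$, and at least $(\frac32+\frac1{32})r_j^2$ if $j$ is loose.

Thus every index contributes at least $\frac32r_j^2$, and at least $m-p\ge m/2$ indices contribute a further $r_j^2/32$. Hence

$$
\Phi(B)\ge\frac32\sum_jr_j^2+\frac{c_1}{64}d^{15/8}\log d-Cd^{11/6}\log d .
$$

Since $\frac{15}8>\frac{11}6$, this contradicts (12) for large $d$. Every dictionary with at most $m/2$ nonzero columns is therefore strictly worse than $A$. ∎

### C.3. End of the proof

Let $d_0\ge2$ be an absolute threshold from which Property 5 holds. In each mode with $I_n\ge d_0$, use the vectors it provides; their number is at most $M(I_n)\le J_n$. In every other mode, use a single nonzero vector, which requires at least one atom. Property 2 then proves Theorem 2 with

$$c=\min\{c_1/2,\ (d_0^2\log d_0)^{-1}\}.\qquad∎$$

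## Appendix D. Positivity constraints: proof of Theorem 3

In this appendix all matrices are nonnegative, and $\|x\|_B$ is defined with nonnegative codes. Property 1 remains valid, since its operations preserve nonnegativity.

### D.1. Upper bound

Consider the nonzero atoms of a global minimizer in mode $n$.

**First step: fewer than $4d^2$ atoms have their norm in any given interval $(s/2,s]$.** Otherwise, replace $4d^2$ such atoms by $E=s\sqrt d\,\mathrm{Id}$. Each deleted atom has coding cost at most one. The right side of (2) is then strictly less than $\frac12d^2s^2-4d^2\cdot\frac{s^2}8=0$, a contradiction.

**Second step: atoms $a_i,a_j$ with $i\ne j$ and the same support satisfy $\langle a_i,a_j\rangle\le|a_j|^2$.** For small $\eta>0$, replace $a_j$ by $a_j-\eta a_i\ge0$. Then $\|a_j\|_B\le1+\eta$. The right side of (2) is at most

$$\eta\big(|a_j|^2-\langle a_i,a_j\rangle\big)+\tfrac12\eta^2|a_i|^2,$$

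and this must be nonnegative. Let $\eta\to0$.

**Third step: counting.** Classify the atoms by their support and by the position of a largest coordinate. There are at most $d2^{d-1}$ classes. Two atoms of one class satisfy $\langle a_i,a_j\rangle\ge|a_i||a_j|/d$. By the second step, their norms differ by a factor of at most $d$.

The norms in a class are thus covered by at most $\log_2(2d)$ intervals of the form $(s/2,s]$. The total number of atoms is at most $d2^{d-1}\cdot4d^2\log_2(2d)$. ∎

### D.2. Lower bound

List the nonempty subsets of $\{1,\dots,d\}$ as $T_1,\dots,T_m$, with $m=2^d-1$, in order of nonincreasing cardinality. Put

$$u_j=\mathbf 1_{T_j}/\sqrt{|T_j|},\qquad r_j^2=(14d)^{-j},\qquad v_j=r_j^3u_j .$$

We show by downward induction on $k$ that

$$
\frac12\|B\|_F^2+\sum_{j\ge k}r_j^3\|u_j\|_B\le\frac32\sum_{j\ge k}r_j^2\quad\Longrightarrow\quad\#B\ge m-k+1 . \tag{13}
$$

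The case $k=m+1$ is trivial. For $k\le m$, divide $B$ and all the $r_j$ by $r_k$, which preserves the hypothesis. Then $r_k=1$ and $\delta=\sum_{j>k}r_j^2<1/(12d)$.

Let $b$ be a longest column of $B$. Since $\|u_k\|_B\ge1/|b|$,

$$
\tfrac12|b|^2+\|u_k\|_B\ge\tfrac32 . \tag{14}
$$

By the hypothesis of (13), every other column has norm at most $\sqrt{3\delta}<1/(2\sqrt d)$, and $\|u_k\|_B\le2$. In an optimal representation of $u_k$, the other columns therefore contribute a vector of norm less than $1/\sqrt d$. Each nonzero coordinate of $u_k$ is at least $1/\sqrt d$, so $b$ is positive on all of $T_k$.

For $j>k$ we have $T_k\not\subset T_j$, so no nonnegative representation of $u_j$ uses $b$. By (14), the matrix obtained by deleting $b$ satisfies the hypothesis of (13) at index $k+1$. This completes the induction.

Comparison with $(r_1u_1,\dots,r_mu_m)$ shows that every nonnegative minimizer of (3) with $J_n\ge m$ columns satisfies the hypothesis at $k=1$. It thus has at least $2^d-1$ nonzero columns.

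Finally, use the vectors $v_j$ in mode $n$ and the single vector $e_1$ in every other mode. In those other modes, a nonzero term of a nonnegative exact representation can only involve positive multiples of $e_1$, and it is optimal to use the longest one. Hence (4) holds for these data with nonnegative codes. The rest of the proof of Property 2 is unchanged and gives the second assertion of Theorem 3. ∎

## Miscellaneous results used in the proofs

**Theorem I** (John; Kiefer–Wolfowitz; see [13, Theorem 21.1]). *Let $a_1,\dots,a_m$ span $\mathbb R^d$. There are an index set $Z$ with $|Z|\le d(d+1)/2$ and positive weights $(\pi_j)_{j\in Z}$ of sum one such that $\Sigma_0=\sum_{j\in Z}\pi_ja_ja_j^T$ is invertible and $a_j^T\Sigma_0^{-1}a_j\le d$ for every $j\le m$.*

**Theorem II** (Khatri–Šidák; a special case of [14]). *If $K$ is closed, convex and symmetric about the origin, and $H=\{x:|\langle x,u\rangle|\le s\}$, then $\gamma_d(K\cap H)\ge\gamma_d(K)\gamma_d(H)$.*

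**Theorem III** (Talagrand [15]). *Every probability measure $\rho$ on $\mathbb R^d$ satisfies $W_2^2(\rho,\gamma_d)\le2\,\mathrm{KL}(\rho\,\|\,\gamma_d)$. In particular, taking $\rho=\gamma_d(\,\cdot\mid K)$ for a closed set $K$ of positive measure gives $\mathbb E\operatorname{dist}(\xi,K)^2\le2\log(1/\gamma_d(K))$ for $\xi\sim\gamma_d$.*

**Theorem IV** (Gaussian concentration; see [16, Theorem 5.6]). *If $V$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\Pr(V\le\mathbb EV-t)\le\exp(-t^2/(2\ell^2))$ for all $t>0$.*
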